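# Depth as a Substitute for Context: A Sharp Law for In-Context Empirical Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

When every token of a prompt is noisy, a transformer must learn the prior from the prompt before it can denoise, and depth has been proposed as the resource that does this. We prove that depth is necessary, and we determine how much. For a Gaussian prior on an unknown $r$-dimensional subspace of $\mathbb R^d$, the critical context length for $L$ attention layers is $d\,(d/r)^{2/(3^L-1)}$. Above this length, an attention-only network attains the Bayes risk. Polynomially below it, no norm-bounded transformer with diffuse softmax attention improves on the zero estimator, even with many heads, any polynomial width, smooth MLPs and layer normalization. Each added layer thus shortens the required context by a power of $d/r$, and nearly linear contexts require $\Theta(\log\log d)$ layers. The lower bound uses no complexity assumption. We prove it by showing that such a network responds to a randomly oriented signal like a polynomial of degree $3^L$. With two more layers, the rank-one exponent suffices to recover the Bayes posterior mean uniformly over all priors with bounded fourth moment.

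## 1 Introduction

One attention layer can denoise a query optimally when its context is a clean sample from the prior [Smart et al., 2025]. Smart et al. [2026] asked what changes when the context is corrupted too, and proposed a two-stage empirical Bayes (EB) picture. Self-attention layers turn the noisy tokens into a particle estimate of the prior (Stage 1), and a last attention step computes a posterior mean (Stage 2). They proved consistency for Gaussian priors in fixed dimension. Ganguly and Sengupta [2026] added joint limits and rates.

This picture gives depth a statistical job, but it does not show that the job needs depth. In fixed dimension, one kernel step combined with Tweedie's formula is already consistent, as Smart et al. [2026] point out. They leave open the optimal depth at finite context, and the effect of MLPs, multiple heads and general weights.

We address these questions in high dimension, where depth can be traded against context length at an exact rate. Put
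$$D_L=\frac{3^L-1}{2}.$$
For a prior of rank one, $L$ layers need $d^{1+1/D_L}$ noisy tokens, up to a factor $d^{o(1)}$:

| Layers | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Critical context length | $d^2$ | $d^{5/4}$ | $d^{14/13}$ | $d^{41/40}$ |

With a clean context, one layer and any diverging number of tokens suffice for the same prior. The need for depth therefore comes from the corruption of the context.

Our contributions are the following.

1. We bound the fraction of its output that an $L$-layer transformer can place in the signal subspace (Theorem 3.1). The bound covers untied and anisotropic weights, nonlinear softmax heads, MLPs and layer normalization.

2. We match the bound at every depth and rank with an attention-only network whose weight blocks are multiples of the identity (Theorem 3.2). This gives a strict depth hierarchy on a natural statistical task, in which width cannot replace a missing layer.

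3. We show that $\Theta(\log\log d)$ layers are necessary and sufficient at nearly linear context length (Corollary 3.3).

4. We give a Stage 2 readout whose regret vanishes uniformly over all priors with bounded fourth moment, with no assumption on shape or rank (Theorem 5.1).

## 2 Problem formulation and background

**Collective denoising task.** We observe $y_i=x_i+\epsilon_i\in\mathbb R^d$ for $i\le N$, with independent $x_i\sim P_0$ and $\epsilon_i\sim\mathcal N(0,I)$. The known noise variance has been scaled to one. The matrices $X$ and $Y$ have rows $x_i$ and $y_i$, and the Bayes denoiser is $m_{P_0}(y)=\mathbb E[x\mid y]$.

In the *subspace task*, $P_0=\mathcal N(0,U)$, where $U$ is the orthogonal projection onto a uniformly random subspace of dimension $r\le d/2$. A network $F$ may depend on $(N,d,r)$ but not on $U$. Its loss is
$$\mathcal L(F)=\frac1{Nr}\|F(Y)-X\|_F^2 .$$
The Bayes denoiser $y\mapsto Uy/2$ has expected loss $1/2$, and the zero estimator has expected loss $1$.

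We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest modulus of an entry. The matrix $\Pi=I-\mathbf 1\mathbf 1^\top/N$ subtracts the mean over tokens.

**The fixed-dimension dynamics.** Stage 1 of Smart et al. [2026] repeats $z_i\leftarrow(1-\eta)z_i+\eta\sum_ja_{ij}z_j$, with $a_{ij}\propto e^{-\beta|z_i-z_j|^2/2}$, for $\beta/(2\eta)$ steps. Take $r=1$ and $N$ polynomial in $d$. With high probability all distances between tokens are $(1+o(1))\sqrt{2d}$. While they stay in $[\sqrt d,2\sqrt d]$, the total displacement of a token is at most
$$\beta\sqrt d\,\min\{1,Ne^{-\beta d/2}\}\le \frac{2\log N}{\sqrt d}.$$
So the tokens barely move, whatever the bandwidth. In high dimension the layers must be used differently, and we allow a much broader range of architectures.

**Networks.** One parameter $B\ge2$ bounds the weights and the sharpness of the nonlinearities.

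**Definition 2.1 (Token maps).** A *token map* is a $C^2$ map $f$ between Euclidean spaces, applied to each token separately, such that for all $x,a,b$,
$$|f'(x)a|\le B|a|,\qquad |f''(x)[a,b]|\le B\,|a|\,\|b\|_\infty. \tag{1}$$

Examples are affine maps of norm at most $B$ with arbitrary bias, coordinatewise GELU, SiLU or tanh, and layer normalization with stabilizing constant at least $C/B$. Token maps acting on disjoint blocks of coordinates form a token map. Residual connections and MLP blocks are therefore short compositions of token maps.

An *attention layer* splits the coordinates of the stream into disjoint blocks. One block passes through unchanged. The others are grouped into triples $(Q,K,V)$, one per head, and each triple is replaced by
$$O=A^0V+\gamma\,(A-A^0)V,\qquad A_{ij}=\frac{e^{\chi(S_{ij})}}{\sum_le^{\chi(S_{il})}},\qquad S=\beta QK^\top. \tag{2}$$
Here $A^0$ is the uniform attention matrix, obtained at $S=0$. We require $0<\beta\le d_h^{-1/2}$, where $d_h$ is the dimension of the head's queries and keys. The function $\chi\in C^2$ is a soft cap on the logits, with $|\chi|\le\log B$ and $|\chi'|,|\chi''|\le B$. A head may be *masked*, meaning that $A$ and $A^0$ omit the diagonal. Each head is of one of two kinds.

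- An *ordinary* head has $\gamma=1$, so $O=AV$. Its queries and keys must have norm at most $B\sqrt{d_h}$ on every input, as they do after normalization.
- An *amplified* head first replaces $Q,K$ by $\Pi Q,\Pi K$, and may use any gain $1\le\gamma\le1/\beta$.

**Definition 2.2 (Network class).** $\mathcal T(L,B)$ consists of the compositions of $L$ attention layers and at most $20L$ token maps, with all widths at most $N^B$.

Amplified heads compensate for the small factor $\beta$ in the logits, and they include linear attention as a limit. The cap makes attention diffuse: no token receives more than $B^2$ times its uniform share. Proposition 3.4 gives conditions under which the cap can be dropped.

## 3 A depth–context law for Stage 1

About a fraction $r/d$ of the input's energy lies in the signal subspace. A successful denoiser must raise this fraction to order one. Our main estimate limits how fast that can happen.

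**Theorem 3.1 (Signal fraction after $L$ layers).** *There is an absolute constant $C$ such that, in the subspace task with $N\ge d\ge3$, every $F\in\mathcal T(L,B)$ with outputs in $\mathbb R^d$ satisfies*
$$\mathbb E\,\frac{\|F(Y)U\|_F^2}{N+\|F(Y)\|_F^2}\ \le\ (B\log N)^{C^L}\ \frac rd\,\Big(\frac Nd\Big)^{D_L}. \tag{3}$$

The proof is in Appendix A. It varies the standard deviation $s$ of the data along one signal direction $v$. When $|s|$ is within $c\sqrt{d/N}$ of $1$, no estimator of any kind correlates with $v$. We show that the network's output is close to a polynomial in $s$ of degree $3^L$. Interpolation then carries the failure from $|s|\approx1$ to the true value $s=\sqrt2$.

The polynomial approximation is the main step. The network is far from polynomial in the noise, because logits and preactivations can be of order one or larger. What we prove is that the *signal* moves each of them by only about $d^{-1/2}$, at every depth and for all admissible weights. To see this, we perturb about $d$ orthogonal directions at once, with independent complex phases. Concentration bounds the total response, and Parseval's identity divides it among the directions.

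**Theorem 3.2 (Depth–context law).** *Fix $L\ge1$, let $d\to\infty$ with any $r=r(d)\le d/2$, and put $N_L=d\,(d/r)^{1/D_L}$.*

*(i) For every $\varepsilon>0$ there is $c>0$ such that, if $d\le N\le d^{-\varepsilon}N_L$, every sequence of networks $F\in\mathcal T(L,d^c)$ has $\mathcal L(F)\ge1-o_P(1)$.*

*(ii) If $N/N_L\to\infty$, there are attention-only networks $F\in\mathcal T(L,B_L)$ with $\mathcal L(F)\to1/2$ in probability. The constant $B_L$ depends only on $L$.*

Theorem 3.1 also limits prior refinement itself. Take $r=1$ in the setting of (i), and read the rows of $F(Y)$ as Stage 1 particles. If their second moment stays bounded, then by (3) their second moment along the signal direction tends to zero. They cannot converge to $P_0$ in $W_2$. Nor can Stage 2 recover the signal by averaging them with a weight matrix of bounded operator norm, however the weights are chosen.

**Corollary 3.3 (Nearly linear context).** *Let $r=1$ and $N=\lceil d\log d\rceil$. There are absolute constants $c,C>0$ with the following properties. If $L\le c\log\log d$, every $F\in\mathcal T(L,\log d)$ has $\mathcal L(F)\ge1-o_P(1)$. Some $F\in\mathcal T(L,C)$ with $L\le C\log\log d$ has $\mathcal L(F)\to1/2$ in probability. After its first layer, this network loops one block of two single-head layers.*

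**Proposition 3.4 (Softmax without a cap).** *Fix $L$, $B$ and $\varepsilon>0$, and let $d^{1+\varepsilon}\le N\le d^{-\varepsilon}N_L$. Build $F$ as in Definition 2.2, but with $\chi(s)=s$. Suppose that every head is amplified, has $d_h\ge\log N$, and either is masked or has $\beta\le1/d_h$. Then $\mathcal L(F)\ge1-o_P(1)$.*

Theorem 3.2 and Corollary 3.3 are proved in Appendix B, and Proposition 3.4 in Appendix D.

## 4 Attention architecture for high-dimensional denoising

Let $\bar Y=\Pi Y$ and $\hat\Sigma=\bar Y^\top\bar Y/N$. Our Stage 1 computes the filtered tokens
$$Z^{(j)}=\bar Y(\hat\Sigma-I)^j .$$
On directions that carry only noise, $\hat\Sigma-I$ has size $\sqrt{d/N}$. The filter therefore leaves noise energy of order $d\,(d/N)^j$ per token.

**Lemma 4.1.** *The map $Y\mapsto(Y,Z^{(0)},\dots,Z^{(D_L)})$ is a locally uniform limit of networks in $\mathcal T(L,B_L)$. These use only amplified heads and linear token maps whose blocks are multiples of $I_d$.*

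*Proof.* Take unmasked heads with $\gamma=1/\beta$ and $\chi(s)=s$ near $0$. As $\beta\to0$, the output (2) converges locally uniformly to $A^0V+\Pi QK^\top\Pi V/N$.

In the first layer, the triples $(0,0,Y)$ and $(Y,Y,Y)$ give $A^0Y$ and $A^0Y+\bar Y\hat\Sigma$. From these and $Y$, a linear map forms $\bar Y$ and $\bar Y\hat\Sigma$. Suppose that after $l$ layers the stream holds $\bar Y\hat\Sigma^j$ for all $j\le D_l$. The triple $(\bar Y\hat\Sigma^a,\bar Y\hat\Sigma^b,\bar Y\hat\Sigma^c)$ gives $\bar Y\hat\Sigma^{a+b+c+1}$, so the next layer supplies every power up to $3D_l+1=D_{l+1}$. A last linear map expands $(\hat\Sigma-I)^j$. The number of blocks and all coefficients depend only on $L$. ∎

We always take $\beta$ so small that the error in Frobenius norm is at most $1/N$ on $\{\|Y\|_F\le N^2\}$. This error affects none of our limits. The network in Theorem 3.2(ii) outputs $Z^{(D_L)}/2$.

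A non-Gaussian prior calls for a nonlinear readout. We use Gaussian-kernel heads whose values include the original noisy tokens, carried by a long-range skip connection.

> **Algorithm 1: Two-stage denoising in high dimension**
>
> **Input:** tokens $y_1,\dots,y_N$, integers $L$ and $J$, and a radius $\rho$.
>
> **Stage 1 ($L+1$ layers).** Compute the rows $z_i$ of $Z^{(D_L)}$ and $w_i$ of $Z^{(2D_L)}$.
>
> **Stage 2 (one layer with $J$ heads).** For $b\in\{2^{J+1},\dots,2^{2J}\}$, set
> $$\hat x_i^{(b)}=\frac{\sum_je^{-\frac b2|z_i-z_j|^2}(y_j+bw_j)}{\sum_je^{-\frac b2|z_i-z_j|^2}}-bw_i .$$
>
> **Output.** Project each $\hat x_i^{(b)}$ onto the ball of radius $\rho$, and let $\hat x_i$ be the average over $b$.

## 5 Posterior-mean recovery for arbitrary priors

Let $\mathcal P_R$ be the set of priors on $\mathbb R^d$ with $\mathbb E|x|^4\le R^4$. It contains discrete, singular and full-rank priors. For $R^4\ge3$ it also contains the rank-one Gaussian priors of Section 3.

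**Theorem 5.1 (Uniform recovery).** *Fix $L$, $R$ and $\varepsilon>0$, and let $N\ge d^{1+1/D_L+\varepsilon}$. There are sequences $J_d$ and $\rho_d$, independent of the prior, for which Algorithm 1 satisfies*
$$\sup_{P_0\in\mathcal P_R}\ \mathbb E\,\frac1N\sum_{i=1}^N|\hat x_i-m_{P_0}(y_i)|^2\longrightarrow0\qquad(d\to\infty).$$

The expectation is the excess of the mean squared error over the Bayes risk. It is not divided by $d$, although the noise in each token has energy $d$.

The proof is in Appendix C. In the population limit, the terms $bw_j$ and $bw_i$ implement Tweedie's formula for an anisotropic kernel. The output becomes a weighted average of *clean* points, so the noise cancels exactly in every direction. One bandwidth can be biased when the prior has much variance at the scale that this bandwidth just resolves. Averaging over $J$ scales removes the bias.

## 6 Related work

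**In-context denoising.** Smart et al. [2025] studied the subspace task with a clean context. The all-token task and the two-stage view are due to Smart et al. [2026]. Ganguly and Sengupta [2026] prove quantitative recovery of Gaussian priors, with constants depending on the dimension. Rosu et al. [2025] and Wang et al. [2025] construct attention layers that perform denoising steps. These works analyze particular networks, whereas Theorem 3.1 constrains every network in a class.

**Depth lower bounds.** The closest earlier argument is that of Gatmiry et al. [2024]. They prove depth bounds for in-context regression with linear or ReLU attention by scaling the input and counting degrees. Li et al. [2025] show that linear attention expresses polynomials of degree $O(3^L)$ in the sample covariance, and they use debiased powers like our filter. Fu et al. [2024] implement Newton-type matrix iterations, which are related to the loop in Corollary 3.3. The degree count and the filter are thus known. What we add is that the count survives softmax, MLPs and normalization for a randomly oriented signal, and that it fixes the exact exponent of the context length.

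Other depth hierarchies concern combinatorial tasks. They rely on a conjecture about parallel computation [Sanford et al., 2024], on causal masking and small width [Chen et al., 2025], or on fixed precision [Yang et al., 2025]. Our amplified heads resemble the shaped attention of Noci et al. [2023].

**Spiked models.** The scale $\sqrt{d/N}$ is that of the transition of Baik et al. [2005]. Simchowitz et al. [2018] bound the number of matrix–vector products needed for PCA, and Schramm and Wein [2022] study estimation by low-degree polynomials. Neither model contains our networks. We borrow three general ideas: polynomial extrapolation as a lower-bound method [Nisan and Szegedy, 1994], Lipschitz concentration for nonlinear feature matrices [Louart et al., 2018], and entrywise expansion around the noise [Guionnet et al., 2023].

**Empirical Bayes.** The regret criterion goes back to Robbins [1956]; see Efron [2011] for Tweedie's formula. Zhong et al. [2022] combine PCA with EB estimation in low-rank models. Teh et al. [2025] and Cannella et al. [2026] study how pretraining produces EB estimators. Our question is how many layers such an estimator must have.

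## 7 Discussion

In high dimension, the costly part of learning a prior in context is finding the directions in which it varies. Each layer triples the degree of the spectral filter that a network can apply, and each unit of degree gains a factor $N/d$ in signal-to-noise ratio. Within $\mathcal T(L,B)$, neither nonlinear attention nor wide MLPs improve this exponent.

**Outlook.** The exponents $2$, $5/4$ and $14/13$ give a testable prediction for networks trained on the subspace task. We do not know whether training attains them.

### Limitations

**Theoretical considerations.** The threshold is located up to a factor $d^{o(1)}$, and Theorem 5.1 gives no rate. The Stage 2 heads of Algorithm 1 have inverse temperature above one and lie outside $\mathcal T(L,B)$. We therefore do not claim that $L+2$ layers are optimal for general priors.

**Architectural scope.** The lower bound needs bounded operator norms, smooth activations, diffuse attention and permutation equivariance. It does not cover ReLU, hard attention, positional encodings or causal masks. The matching construction uses heads close to their linear limit.

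## Appendix A: Polynomial response and the proof of Theorem 3.1

### A.1 Mathematical preliminaries

We use the following published results.

- **Gaussian concentration.** A real $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$, and exceeds its mean by $\lambda u$ with probability at most $e^{-u^2/2}$ [Boucheron et al., 2013]. For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [Davidson and Szarek, 2001].
- **Lipschitz extension.** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant [Kirszbraun, 1934].
- **Hypercontractivity.** For $q\ge2$, a polynomial $p$ of degree at most $j$ satisfies $\|p\|_{L^q}\le(q-1)^{j/2}\|p\|_{L^2}$ under the uniform measure on a sphere [Beckner, 1992]. The same holds for complex polynomials in independent uniform phases, by Weissler [1980] and tensorization.

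Put $D=D_L$, $n=3^L=2D+1$ and $\ell=B\log N$. The left side of (3) is at most $1$, so we may assume $d\ge\ell^{C^L}$ with $C$ large. Then $\ell$ exceeds any prescribed absolute constant, $n\le\ell$, and $N\ge2\ell^2$.

The symbol $\Lambda$ denotes a deterministic bound that may change from line to line. Each token map or attention layer will replace $\Lambda$ by at most $(\ell\Lambda)^C$. There are at most $21L$ of these, so $\Lambda\le\ell^{C^L}$ throughout, for an absolute $C$.

An event is *overwhelming* if it fails with probability at most $e^{-c\ell^2}$, for an absolute $c>0$. The network computes only $e^{O(\ell)}$ scalars, so we may take union bounds over all of them.

**One signal direction.** Write $U=U_0+vv^\top$. Here $U_0$ is a uniform projection of rank $r-1$, and $v$ is uniform on the unit sphere of $\mathcal E=\ker U_0$, whose dimension is $k\ge d/2$. Condition on $U_0$. Let $G$ be an independent $N\times d$ standard Gaussian matrix, and set
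$$Y_0=G(I+U_0)^{1/2},\qquad Y^s=Y_0\big(I+(s-1)vv^\top\big),\qquad \mathcal R(s)=\frac{|F(Y^s)v|^2}{N+\|F(Y^s)\|_F^2}\le1 .$$
The subspace task is the case $s=\sqrt2$. In that case, given $U$ and the data, $v$ is uniform on the unit sphere of the range of $U$. So the left side of (3) equals $r\,\mathbb E\mathcal R(\sqrt2)$, and it suffices to prove, for every $U_0$, that
$$\mathbb E\mathcal R(\sqrt2)\le\frac\Lambda d\Big(\frac Nd\Big)^{D}. \tag{4}$$

**Derivatives of the softmax.** Let $\Psi$ map a row of logits to its attention weights $a$, so that $\|a\|_\infty\le2B^2/N$. The operator $\mathcal Jx=a\circ(x-\langle a,x\rangle\mathbf 1)$ satisfies $|\mathcal Jx|^2\le\|a\|_\infty\sum_ja_jx_j^2$. With $\tilde x=\chi'\circ x-\langle a,\chi'\circ x\rangle\mathbf 1$, differentiation gives
$$\Psi'x=\mathcal J(\chi'\circ x),\qquad \Psi''[x,y]=\mathcal J(\tilde x\circ\tilde y+\chi''\circ x\circ y).$$
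Since $\sum_ja_j\tilde x_j^2\le B^2\|a\|_\infty|x|^2$ and $\|\tilde y\|_\infty\le2B\|y\|_\infty$, we have at every point
$$|\Psi'x|\le\frac\Lambda N|x|,\qquad|\Psi''[x,y]|\le\frac\Lambda N|x|\,\|y\|_\infty. \tag{5}$$
For masked heads the diagonal coordinate is ignored. Both (1) and (5) extend to complex directions at the cost of an absolute factor.

### A.2 The polynomial response

Run the network on $Y_0$. Let $H$ denote the stream at any stage, and let $Q,K,V,S,A$ be the matrices of any head. For a complex $d\times d$ matrix $M$ we define a *response* $\dot H$, starting from $\dot H=Y_0M$.

A token map sends the row $\dot h_i$ to $f'(h_i)\dot h_i$. A head sends $(\dot Q,\dot K,\dot V)$ to $\dot O$, where
$$\begin{aligned}\dot S&=\beta(\dot QK^\top+Q\dot K^\top+\dot Q\dot K^\top),\qquad \dot A=\Psi'(S)\dot S\ \ \text{row by row},\\ \dot O&=A^0\dot V+\gamma(A-A^0)\dot V+\gamma\dot A(V+\dot V).\end{aligned} \tag{6}$$
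In an amplified head, $Q,K,\dot Q,\dot K$ denote the centered matrices. Thus products are kept exactly, while token maps and the softmax are linearized.

Given $G$, every entry of $\dot H$ and $\dot S$ is a polynomial in $M$ with no constant term. Its degree is at most $n$, because token maps do not raise the degree and attention layers at most triple it. We write $\dot F$ for the response at the output.

**Proposition A.1 (Polynomial response).** *On an overwhelming event for $(G,v)$, the following holds for all real $|s|\le2$, with $M=(s-1)vv^\top$:*
$$\|\dot F\|_F\le\Lambda\sqrt N,\qquad\|F(Y^s)-F(Y_0)-\dot F\|_F\le\Lambda\sqrt{N/d}.$$

The proof occupies Sections A.3–A.5.

### A.3 Concentration for equivariant matrices

Let $\xi\in\mathbb R^k$ be a standard Gaussian vector independent of $G$. Put $\omega_a=\exp(2\pi\mathrm i\,\Phi(\xi_a))$, where $\Phi$ is the normal distribution function. The $\omega_a$ are independent uniform phases. Lipschitz constants of functions of $(G,\xi)$ refer to the distance
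$$\big(\|G-G'\|_F^2+N|\xi-\xi'|^2\big)^{1/2}$$
and to the Frobenius norm on values. Permutations of tokens act on the rows of $G$. The words *invariant* and *equivariant* refer to this action.

**Lemma A.2.** *Let $\Omega$ be an invariant event. Each bound below holds on $\Omega$ outside an event of probability $Ce^{-N}$ in (a) and (b), and $CN^2e^{-u^2}$ in (c) and (d).*

*(a) If $T$ has one row per token, is equivariant, and is $\lambda$-Lipschitz on $\Omega$, then $\|\Pi T\|\le C\lambda\sqrt N$.*

*(b) If $T$ is $N\times N$, equivariant in both indices, $\lambda$-Lipschitz on $\Omega$, and $T\mathbf 1=0$, then $\|T\|\le C\lambda\sqrt N+2\|T\|_F/\sqrt N$.*

*(c) Let $(\phi_\alpha)$ be an equivariant family of scalars, indexed by tokens or by ordered pairs of distinct tokens, with average $\bar\phi$. If each is $\lambda$-Lipschitz on $\Omega$, then $\max_\alpha|\phi_\alpha-\bar\phi|\le C\lambda u$.*

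*(d) Let $\phi$ be $\lambda/\sqrt N$-Lipschitz on $\Omega$. Suppose that, for every $G$, it is a polynomial in $\omega$ of degree at most $n$ with no constant term. If $\mathbb P(\Omega^c)\le1/(4n)$ and $u=\ell$, then $|\phi|\le C\lambda u$.*

*Proof.* In (a)–(c), extend the functions from $\Omega$ and average the extensions over permutations. The results are globally $\lambda$-Lipschitz and equivariant, and are unchanged on $\Omega$. We work with these and condition on $\xi$.

(a) Equivariance gives $\mathbb E\,\Pi T=0$. Comparison with an independent copy of $G$ then gives $\mathbb E\|\Pi T\|_F^2\le\lambda^2Nd$. The matrix $\mathbb E[\Pi TT^*\Pi]$ commutes with permutations and annihilates $\mathbf 1$, so it is a multiple of $\Pi$. Hence $\mathbb E|a^\top\Pi T|^2\le2\lambda^2d$ for each unit $a\in\mathbb R^N$, and
$$\mathbb P\big(|a^\top\Pi T|>\lambda(\sqrt{2d}+t)\big)\le e^{-t^2/2}. \tag{7}$$
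Apply this with $t=C\sqrt N$ on a $1/2$-net with $5^N$ points. The number of columns plays no role.

(b) Let $T^\circ$ be the component of $T$ orthogonal to $I$ and $\mathbf 1\mathbf 1^\top$. The mean of $T$ lies in their span, so $\mathbb ET^\circ=0$. Concentration of $a^\top T^\circ b$ on a $1/4$-net gives $\|T^\circ\|\le C\lambda\sqrt N$. On $\Omega$ we have $T\mathbf 1=0$, so $T-T^\circ=\frac{\operatorname{tr}T}{N-1}\Pi$. Finally, $|\operatorname{tr}T|\le\sqrt N\|T\|_F$.

(c) All the $\phi_\alpha$ have the same mean, and each concentrates around it.

(d) On $\Omega$, $\phi$ is $\lambda$-Lipschitz for the ordinary Euclidean distance on $(G,\xi)$. By extension and concentration, there is a constant $\mu$ such that $|\phi-\mu|\le C\lambda\ell$ on $\Omega$, outside an event of probability $4e^{-\ell^2}$. In total this inequality fails with probability less than $1/(n+1)$.

Multiplying $\omega$ by an $(n+1)$-st root of unity preserves its law. So at some point $(G,\omega)$ the inequality holds for all $n+1$ rotations. The corresponding values of $\phi$ sum to zero, whence $|\mu|\le C\lambda\ell$. ∎

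### A.4 From all directions to one direction

**Lemma A.3 (All directions at once).** *Fix an orthonormal basis $v_1,\dots,v_k$ of $\mathcal E$, and let $M=\sum_a\omega_av_av_a^\top$. On an overwhelming invariant event, every $H$ and $\dot H$ is $\Lambda$-Lipschitz, and*
$$\|\Pi H\|+\|\Pi\dot H\|\le\Lambda\sqrt N,\qquad\|\Pi H\|_\infty+\|\dot H\|_\infty\le\Lambda. \tag{8}$$
*On the same event, every head satisfies*
$$\gamma\beta(\|Q\|+\|K\|)\le\Lambda\sqrt N,\qquad\gamma\|A-A^0\|\le\Lambda,\qquad\|\dot S\|_\infty\le\Lambda. \tag{9}$$

*Proof.* We go through the network in order. We intersect an invariant event $\Omega$ with each bound as it is proved, always using Lemma A.2 with $u=\ell$. There are $e^{O(\ell)}$ applications, so the total failure probability stays below $e^{-\ell^2/2}$. The symbol $\delta$ denotes the difference between two points of $\Omega$.

*Input.* Start with $\Omega=\{\|G\|\le3\sqrt N\}$. Here $\dot H=GM$, $\|M\|=1$ and $\|\delta M\|_F\le C|\delta\xi|$. So $H$ and $\dot H$ are $C$-Lipschitz.

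*Bounds (8).* Suppose that $H$ and $\dot H$ are $\Lambda$-Lipschitz. Part (a) bounds the operator norms. Part (c), applied to each column, bounds $\|\Pi H\|_\infty$ and $\|\Pi\dot H\|_\infty$. The column averages of $\dot H$ are $\Lambda/\sqrt N$-Lipschitz, so part (d) bounds them too. It remains to propagate the Lipschitz property.

*Token maps.* By (1), $|\delta f(h_i)|\le B|\delta h_i|$ and
$$|\delta(f'(h_i)\dot h_i)|\le CB\big(|\delta\dot h_i|+\|\dot H\|_\infty|\delta h_i|\big).$$

*Heads.* Let $\theta$ be the Frobenius norm of $\delta(Q,K,V,\dot Q,\dot K,\dot V)$ for one head. Each $T\in\{Q,K,\dot Q,\dot K\}$, with rows $t_i$, satisfies
$$\beta\max_i|t_i|\le\Lambda,\qquad\gamma\beta\|T\|\le\Lambda\sqrt N. \tag{10}$$
The first bound follows from (8) and $\beta\le d_h^{-1/2}$, or from the definition of an ordinary head. The second follows from the first if $\gamma=1$, and from (8) and $\gamma\beta\le1$ if the head is amplified.

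By (10), each entry of $\dot S$ changes by at most $\Lambda\theta$, and
$$\gamma\|\delta S\|_F+\gamma\|\delta\dot S\|_F\le\Lambda\sqrt N\,\theta .$$
In particular, the off-diagonal average of $\dot S$ changes by at most $\Lambda\theta/\sqrt N$. So does its diagonal average, by the first bound in (10) and Cauchy–Schwarz. Parts (c) and (d), applied separately to diagonal and off-diagonal entries, give $\|\dot S\|_\infty\le\Lambda$.

Let $\Gamma$ be either $\gamma(A-A^0)$ or $\gamma\dot A$. Then $\Gamma\mathbf 1=0$, and (5) now gives $\|\delta\Gamma\|_F\le\Lambda\theta/\sqrt N$. We also have $\|\Gamma\|_F\le\Lambda\sqrt N$. For an ordinary head this follows from $\|A\|_\infty\le\Lambda/N$, (5) and $\|\dot S\|_\infty\le\Lambda$. For an amplified head it follows from (5), because (8) bounds $\gamma\|S\|$ and $\gamma\|\dot S\|$ by $\Lambda N$, hence their Frobenius norms by $\Lambda N^{3/2}$. Part (b) yields $\|\Gamma\|\le\Lambda$.

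Since $\Gamma=\Gamma\Pi$, for $T\in\{V,\dot V\}$ we obtain
$$\|\delta(\Gamma T)\|_F\le\|\delta\Gamma\|_F\,\|\Pi T\|+\|\Gamma\|\,\|\delta T\|_F\le\Lambda\theta .$$
As $\|A^0\|\le1$, both $O$ and $\dot O$ change by at most $\Lambda\theta$. Different heads read disjoint blocks, so summing squares over heads completes the induction. ∎

**Lemma A.4 (One random direction).** *On an overwhelming event for $(G,v)$, the responses to $M=tvv^\top$, for all $|t|\le3$, satisfy*
$$\|\dot H\|_\infty+\|\dot S\|_\infty\le\Lambda/\sqrt d$$
*at every stage and in every head.*

*Proof.* Let $p(M)$ be one entry, and write $p(tvv^\top)=\sum_{j=1}^nc_j(v)t^j$. Given $G$, each $c_j$ is a polynomial in $v$ of degree at most $2n$.

Choose the basis in Lemma A.3 uniformly at random, and let $p_\omega=p(\sum_a\omega_av_av_a^\top)$. Then $\mathbb P(|p_\omega|>\Lambda)\le\zeta^3$, where $\zeta=e^{-\ell^2/6}$. By Markov's inequality, the following holds for all $G$ outside a set of probability $\zeta$: for all bases outside a set of probability $\zeta$, we have $\mathbb P_\omega(|p_\omega|>\Lambda)\le\zeta$. Fix such a $G$.

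For a good basis, Cauchy–Schwarz and hypercontractivity give
$$\mathbb E_\omega|p_\omega|^2\le\Lambda^2+3^n\sqrt\zeta\ \mathbb E_\omega|p_\omega|^2 .$$
Since $9^n\sqrt\zeta\le1/2$, it follows that $\mathbb E_\omega|p_\omega|^2\le2\Lambda^2$. The coefficient of the monomial $\omega_a^j$ in $p_\omega$ is $c_j(v_a)$, as one sees by setting the other variables to zero. Monomials are orthonormal on the torus, so
$$\mathsf W:=\frac1k\sum_{a=1}^kc_j(v_a)^2\le\frac{2\Lambda^2}k .$$

Now average over the basis. Each $v_a$ has the law of $v$. Thus $\mathbb E\mathsf W=\|c_j\|_{L^2}^2$ and $(\mathbb E\mathsf W^2)^{1/2}\le\|c_j\|_{L^4}^2\le9^n\|c_j\|_{L^2}^2$. The bad bases therefore contribute at most half of $\mathbb E\mathsf W$, and $\|c_j\|_{L^2}^2\le4\Lambda^2/k$.

Hypercontractivity with $q=\ell^2$ and Markov's inequality give $|c_j(v)|\le e\,\ell^{2n}\|c_j\|_{L^2}$, except with probability $e^{-\ell^2}$. Sum over $j$, absorb $3^n\ell^{2n}$ into $\Lambda$, and take a union bound over entries. ∎

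### A.5 Proof of Proposition A.1

Work on the event of Lemma A.4, intersected with $\{\|G\|\le3\sqrt N\}$ and with those bounds in (8) and (9) that involve $G$ alone. A superscript $s$ marks the true network run on $Y^s$. A hat marks a base value plus its response, as in $\hat H=H+\dot H$. We show by induction that
$$\|\dot H\|_F\le\Lambda\sqrt N,\qquad\|H^s-\hat H\|_F\le\Lambda\sqrt{N/d}.$$
At the input, $\|\dot H\|_F\le3\|G\|$ and $H^s=\hat H$.

After a token map, the response has norm at most $B\|\dot H\|_F$. By (1) and Taylor's theorem, the error is at most
$$B\|H^s-\hat H\|_F+B\|\dot H\|_\infty\|\dot H\|_F\le\Lambda\sqrt{N/d}.$$

For one head, let $u$ and $e$ be the Frobenius norms of the response and of the error on its input blocks. Both are at most $\Lambda\sqrt N$, and $\gamma\beta\le1$. So the first bound in (9) also holds for $\hat Q,\hat K,Q^s,K^s$, and $\|\Pi\hat V\|+\|\Pi V^s\|\le\Lambda\sqrt N$. Because $\hat S=\beta\hat Q\hat K^\top$,
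$$\gamma\|\dot S\|_F\le\Lambda\sqrt N\,u,\qquad\gamma\|S^s-\hat S\|_F\le\Lambda\sqrt N\,e .$$
By (5), Taylor's theorem and $\|\dot S\|_\infty\le\Lambda/\sqrt d$,
$$\gamma\|\dot A\|_F\le\frac{\Lambda u}{\sqrt N}\le\Lambda,\qquad\gamma\|A^s-\hat A\|_F\le\frac\Lambda{\sqrt N}\Big(e+\frac u{\sqrt d}\Big).$$
Since $\dot A=\dot A\Pi$, (6) and (9) give $\|\dot O\|_F\le\Lambda u$. Moreover,
$$O^s-\hat O=\gamma(A^s-\hat A)\Pi V^s+\big[A^0+\gamma(A-A^0)+\gamma\dot A\big](V^s-\hat V),$$
which has Frobenius norm at most $\Lambda(e+u/\sqrt d)$. Summing squares over heads completes the induction. ∎

### A.6 Weak signals and interpolation

**Lemma A.5.** *Let $\tau=c\sqrt{d/N}$, with $c>0$ a small absolute constant. If $1\le|s|\le1+\tau$, then $\mathbb E\mathcal R(s)\le C/d$ for every measurable $F$.*

*Proof.* Let $Y_{\mathcal E}$ be the restriction of $Y^s$ to $\mathcal E$. Given $Y^s$, the density of $v$ on the sphere is proportional to $\exp(v^\top\Xi v/2)$, where
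$$\Xi=(1-s^{-2})(Y_{\mathcal E}^\top Y_{\mathcal E}-NI).$$
Except with probability $2e^{-d}$, the singular value bound gives $\|Y_{\mathcal E}^\top Y_{\mathcal E}-NI\|\le C\sqrt{Nd}$. As $1-s^{-2}\le2\tau$, we then have $\|\Xi\|\le k/4$ for small $c$.

Fix such a $Y^s$, and use an eigenbasis of $\Xi$, with eigenvalues $\Xi_a$. The posterior second-moment matrix of $v$ is diagonal, by symmetry. Integration by parts along the rotation field $v_a\partial_b-v_b\partial_a$, applied to the product of coordinates $v_av_b$, gives
$$\mathbb E[v_a^2-v_b^2\mid Y^s]=(\Xi_a-\Xi_b)\,\mathbb E[v_a^2v_b^2\mid Y^s].$$
Summing over $b$ shows that $(k-2\|\Xi\|)\,\mathbb E[v_a^2\mid Y^s]\le1$. Hence $\mathbb E[vv^\top\mid Y^s]\preceq(2/k)I$, and $\mathbb E\mathcal R(s)\le2/k+2e^{-d}$. ∎

*Proof of Theorem 3.1.* Let $\mathcal S=\{\pm(1+j\tau/D):0\le j\le D\}$, a set of $n+1$ nodes. The product of the distances from the $j$-th node of either sign to the other nodes of that sign is
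$$(\tau/D)^D\,j!\,(D-j)!\ge\big(\tau/(2e)\big)^D .$$
Its distances to nodes of the opposite sign are at least $2$. So each Lagrange basis polynomial has modulus at most $C^n\tau^{-D}$ at $\sqrt2$.

The vector $(F(Y_0)+\dot F)v$ is a polynomial in $s$ of degree at most $n$. On the event of Proposition A.1, interpolating it at $\mathcal S$ gives
$$|F(Y^{\sqrt2})v|\le\Lambda\tau^{-D}\Big(\sqrt{N/d}+\sum_{s\in\mathcal S}|F(Y^s)v|\Big).$$
On that event we also have $\|F(Y^s)-F(Y^{\sqrt2})\|_F\le\Lambda\sqrt N$. The denominators of $\mathcal R(s)$ and $\mathcal R(\sqrt2)$ therefore agree up to a factor $\Lambda$, and
$$\mathcal R(\sqrt2)\le\Lambda\tau^{-2D}\Big(\frac1d+\sum_{s\in\mathcal S}\mathcal R(s)\Big).$$
The complementary event has probability at most $1/d$, and $\mathcal R\le1$ always. Taking expectations and using Lemma A.5 proves (4). ∎

## Appendix B: The depth–context law

**Lemma B.1 (Filter error).** *Let $N\ge d$. Let the prior be centered with covariance $\Sigma$, and either a subspace prior or a member of $\mathcal P_R$. Then $\|Y\|=O_P(\sqrt N)$ and $\|\hat\Sigma-I-\Sigma\|=O_P(\sqrt{d/N})$. For fixed $j\ge1$,*
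$$\frac1N\|Z^{(j)}-Y\Sigma^j\|_F^2=O_P\Big(\frac dN\|\Sigma\|_F^2+d\Big(\frac dN\Big)^j\Big). \tag{11}$$
*These bounds are uniform over the priors considered.*

*Proof.* The sample mean $\bar y$ has $|\bar y|^2=O_P(d/N)$. For subspace priors, the first two claims then follow from the singular value bound. For $\mathcal P_R$, apply that bound to the noise. Second moments show that the remaining terms, $N^{-1}\sum_ix_ix_i^\top-\Sigma$ and $N^{-1}\sum_ix_i\epsilon_i^\top$, have Frobenius norms $O_P(N^{-1/2})$ and $O_P(\sqrt{d/N})$.

Write $\hat\Sigma-I=\Sigma+W$ and expand the $j$-th power. A word containing both $\Sigma$ and $W$ has Frobenius norm $O_P(\|W\|\,\|\Sigma\|_F)$, and $\|W^j\|_F\le\sqrt d\,\|W\|^j$. Multiply by $\|\bar Y\|=O_P(\sqrt N)$. Replacing $\bar Y\Sigma^j$ by $Y\Sigma^j$ contributes $|\Sigma^j\bar y|^2=O_P(\|\Sigma\|_F^2/N)$. ∎

*Proof of Theorem 3.2.* (i) Since $N\le d^2$, the right side of (3) is at most $(2d^c\log d)^{C^L}d^{-\varepsilon}$. This tends to zero for small $c$. Let $\eta^2\le1$ be the ratio inside the expectation in (3), so that $\eta=o_P(1)$. Because $X=XU$,
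$$2\langle F(Y),X\rangle\le2\|F(Y)U\|_F\|X\|_F\le\eta\big(N+\|F(Y)\|_F^2+\|X\|_F^2\big).$$
Hence $\|F(Y)-X\|_F^2\ge(1-\eta)\|X\|_F^2-\eta N=(1-o_P(1))Nr$.

(ii) Apply (11) with $\Sigma=U$ and $j=D_L$, and divide by $r$. The result is $O_P(d/N+(N_L/N)^{D_L})$, which tends to zero. So $Z^{(D_L)}/2$ has the same limiting loss as $YU/2$. Lemma 4.1 provides the network. ∎

*Proof of Corollary 3.3.* For small $c$, the right side of (3) is $d^{-1+o(1)}$, and the argument for (i) applies.

For the upper bound, let the first layer compute $Z=Z^{(1)}/\sqrt2$. By the operator norm bounds in Lemma B.1, $\|Z-YU/\sqrt2\|=o_P(\sqrt N)$. So $Z/\sqrt N$ has one singular value $1+o_P(1)$, and all the others are $o_P(1)$. The leading rank-one part of $Z$ differs from $YU/\sqrt2$ by a matrix of rank at most two, whose Frobenius norm is therefore $o_P(\sqrt N)$.

Now loop the two layers
$$Z\mapsto ZZ^\top Z/N,\qquad Z\mapsto\tfrac32Z-\tfrac12ZZ^\top Z/N,$$
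each realized by one head as in Lemma 4.1. One round preserves the singular vectors and applies $g(x)=\frac32x^3-\frac12x^9$ to the singular values of $Z/\sqrt N$. Both $0$ and $1$ are fixed points at which $g'$ vanishes, so convergence to them is at least quadratic.

After $\lceil\log_2\log d\rceil$ rounds, with probability tending to one, every singular value is within $1/d$ of its limit. Then $\|Z/\sqrt2-YU/2\|_F=o_P(\sqrt N)$, and we output $Z/\sqrt2$. ∎

## Appendix C: Proof of Theorem 5.1

By exchangeability it suffices to treat $i=1$. Before projection, both $\hat x_1^{(b)}$ and $m_{P_0}(y_1)$ are equivariant under translation. In Sections C.1 and C.2 we may therefore center the prior, replacing $R$ by $2R$. Let $\Sigma$ be its covariance, so that $\|\Sigma\|_F\le\operatorname{tr}\Sigma\le C$. Constants depend only on $R$ and $L$. Put
$$D=D_L,\qquad\Theta=b\Sigma^{2D},\qquad T=\Theta(I+\Theta)^{-1},$$
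$$\mathsf p(x,y)=e^{y^\top x-|x|^2/2},\qquad\mathsf p_b(x,y)=e^{y^\top Tx-x^\top Tx/2},\qquad m_b(y)=\frac{\mathbb E_x[x\,\mathsf p_b]}{\mathbb E_x[\mathsf p_b]},$$
where $x\sim P_0$. Replacing $\mathsf p_b$ by $\mathsf p$ in the last formula gives $m_{P_0}$.

### C.1 The limit of one head

We claim that, for fixed $b$, $\hat x_1^{(b)}-m_b(y_1)\to0$ in probability, uniformly over the prior.

Let $\mathsf K$ have entries $e^{-b|z_i-z_j|^2/2}$, and let $V$ have rows $y_j+bw_j$. Define $\mathsf K_*$ and $V_*$ in the same way, with $\Sigma^Dy_i$ and $\Sigma^{2D}y_i$ in place of $z_i$ and $w_i$. The right side of (11) tends to zero for $j=D$ and $j=2D$. The kernel is bounded and Lipschitz, so
$$\|\mathsf K-\mathsf K_*\|_F=o_P(N),\quad\|V-V_*\|_F=o_P(\sqrt N),\quad\|\mathsf K\|\le N,\quad\|V_*\|=O_P(\sqrt N).$$
Hence $N^{-1}(\mathsf KV-\mathsf K_*V_*)$ and $N^{-1}(\mathsf K-\mathsf K_*)\mathbf 1$ have Frobenius norm $o_P(\sqrt N)$. By exchangeability their first rows are $o_P(1)$. In the same way, $bw_1-\Theta y_1=o_P(1)$.

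Let $y'$ be an independent noisy token, and put $\kappa=\exp(-(y_1-y')^\top\Theta(y_1-y')/2)$. Given $y_1$, the first rows of $N^{-1}\mathsf K_*V_*$ and $N^{-1}\mathsf K_*\mathbf 1$ are averages of independent terms, with total variance $O(d/N)$. The self-term is $O_P(\sqrt d/N)$. So these rows are within $o_P(1)$ of $(I+\Theta)\mathbb E_{y'}[\kappa y']$ and $\mathbb E_{y'}[\kappa]$.

The first of these has bounded norm, since $|\mathbb E_{y'}[\kappa y']|\le\|I+\Sigma\|^{1/2}$. By Jensen's inequality, the reciprocal of the second is at most $\exp(\frac b2\mathbb E_{y'}|\Sigma^D(y_1-y')|^2)=O_P(1)$. Therefore
$$\hat x_1^{(b)}=(I+\Theta)\frac{\mathbb E_{y'}[\kappa y']}{\mathbb E_{y'}[\kappa]}-\Theta y_1+o_P(1).$$

Write $y'=x+\epsilon$ and integrate out $\epsilon$. Given $x$, the total weight is proportional to $\exp(-(y_1-x)^\top T(y_1-x)/2)$, hence to $\mathsf p_b(x,y_1)$. The weighted mean of $y'$ is $(I+\Theta)^{-1}(x+\Theta y_1)$. The terms $\Theta y_1$ cancel, leaving $m_b(y_1)$.

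### C.2 Bias, averaged over bandwidths

Let $\mathbb E_0$ denote expectation over $y\sim\mathcal N(0,I)$. Then $\mathbb E_0\mathsf p=1$ and $\mathbb E_0\mathsf p_b=c(x):=e^{-x^\top T(I-T)x/2}\le1$. For two points $x,x'$,
$$\mathbb E_0\big[(\mathsf p-\mathsf p_b)(x,y)\,(\mathsf p-\mathsf p_b)(x',y)\big]=e^{x^\top x'}-\big(c(x)+c(x')\big)e^{x^\top Tx'}+c(x)c(x')e^{x^\top T^2x'}.$$
If $|x|,|x'|\le t$, the right side is bounded in modulus by a constant $C_t$ times
$$|x^\top(I-T)x'|+|x^\top(I-T^2)x'|+x^\top T(I-T)x+x'^\top T(I-T)x' .$$
For independent $x,x'\sim P_0$, this sum has mean at most $C\eta_b$, where
$$\eta_b=\|\Sigma(I-T)\|_F+\operatorname{tr}\big(\Sigma T(I-T)\big).$$
Let $\phi(x)=(1,x)$ and $t\ge1$. Use the second moment just computed on $\{|x|\le t\}$, and the first moments on its complement. This gives
$$\mathbb E_0\big|\mathbb E_x[\phi(x)(\mathsf p-\mathsf p_b)]\big|\le C_t\sqrt{\eta_b}+C/t. \tag{12}$$

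We next bound $\eta_b$. Each eigenvalue $\lambda$ of $\Sigma$ satisfies $\lambda/(1+b\lambda^{2D})\le b^{-1/(2D)}$. Thus $\|\Sigma(I-T)\|_F^2\le Cb^{-1/(2D)}$. Also, the sum of $b\lambda^{2D}/(1+b\lambda^{2D})^2$ over all dyadic $b$ is at most $4$. The average of $\eta_b$ over our $J$ bandwidths is therefore at most $C(2^{-J/(4D)}+1/J)$. It follows that the average of the left side of (12) tends to zero as $J\to\infty$, uniformly in $d$ and $P_0$.

The density of $y_1$ with respect to $\mathcal N(0,I)$ is $\mathbb E_x\mathsf p$. So the left side of (12) is the mean, under the law of $y_1$, of
$$\nu_b=\frac{|\mathbb E_x[\phi(x)(\mathsf p-\mathsf p_b)]|}{\mathbb E_x\mathsf p}.$$
When $\nu_b\le1/2$, we have $|m_b-m_{P_0}|\le2\nu_b(1+|m_{P_0}|)$. Moreover, $\mathbb E|m_{P_0}(y_1)|^2\le C$. Hence, for $b$ uniform among the $J$ bandwidths, $m_b(y_1)-m_{P_0}(y_1)\to0$ in probability as $J\to\infty$, uniformly in $d$ and $P_0$.

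### C.3 Conclusion

Return to the uncentered prior. Projection onto a ball is $1$-Lipschitz, and $\mathbb E|m_{P_0}(y_1)|^4\le R^4$. By convexity,
$$\mathbb E|\hat x_1-m_{P_0}(y_1)|^2\le\frac2J\sum_b\mathbb E\min\big\{4\rho^2,\ |\hat x_1^{(b)}-m_{P_0}(y_1)|^2\big\}+\frac{2R^4}{\rho^2}.$$
Take the supremum over $\mathcal P_R$. By Sections C.1 and C.2, the result vanishes on letting $d\to\infty$, then $J\to\infty$, then $\rho\to\infty$. A diagonal choice of $J_d$ and $\rho_d$ proves the theorem. ∎

## Appendix D: Proof of Proposition 3.4

Fix $U$ and write $Y=G(I+U)^{1/2}$. Constants now depend on $L$, $B$ and $\varepsilon$. We show by induction that, on an invariant event of probability $1-o(1)$, every stream is $C$-Lipschitz in $G$ and every unmasked logit has modulus at most $C\sqrt{\log N}$.

This suffices. On that event the network agrees with a capped network in $\mathcal T(L,e^{C\sqrt{\log N}})$, to which Theorem 3.2(i) applies.

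Token maps preserve the Lipschitz property, so consider one head with $C$-Lipschitz inputs. There are polynomially many heads. Each bound below fails with probability at most $N^{-C'}$, where $C'$ can be made as large as needed.

**Norms.** Extend the inputs as in Lemma A.2. Each entry of the centered matrices $Q,K$ has mean zero and bounded variance. Since $d_h\ge\log N$, concentration gives $|q_i|+|k_i|\le C\sqrt{d_h}$ for all $i$. Lemma A.2(a) gives $\|\Pi V\|\le C\sqrt N$. Now apply (7) on nets of unit vectors supported in a set $\mathcal I$ of tokens, with a union bound over $\mathcal I$. The corresponding row submatrices satisfy, for all $\mathcal I$ at once,
$$\|Q_{\mathcal I}\|^2+\|K_{\mathcal I}\|^2\le C\big(d+|\mathcal I|\log(eN/|\mathcal I|)\big). \tag{13}$$

**Logits.** If $\beta\le1/d_h$, all logits are bounded. Otherwise the head is masked. The full rows of $S$ sum to zero and $|S_{ii}|\le C\|K\|\le C\sqrt N$, so the unmasked logits of each row have average $O(1)$. Each logit is $C$-Lipschitz, and Lemma A.2(c) bounds the unmasked ones by $C\sqrt{\log N}$.

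In both cases Jensen's inequality bounds each softmax denominator below by $cN$. This remains true for convex combinations of such logit matrices and the zero matrix.

**Weighted covariances.** Fix $i$, and let $\mathcal I(u)$ be the set of unmasked $j$ with $|S_{ij}|>u$. Then $|\mathcal I(u)|\,u^2\le C\|K_{\mathcal I(u)}\|^2$. By (13), either $|\mathcal I(u)|\le d$ or $|\mathcal I(u)|\le CNe^{-cu^2}$.

Let $T$ be $Q$ or $K$ evaluated at *any* point of the event, or the column $\mathbf 1$. Since $x\log(eN/x)\le2\sqrt{xN}$, (13) gives $\|T_{\mathcal I(u)}\|^2\le C\sqrt{dN}+CNe^{-cu^2}$. Summing over unmasked $j$,
$$\Big\|\sum_je^{2|S_{ij}|}t_jt_j^\top\Big\|\le\|T\|^2+\int_0^{C\sqrt{\log N}}2e^{2u}\,\|T_{\mathcal I(u)}\|^2\,du\le CN. \tag{14}$$
The last step uses $N\ge d^{1+\varepsilon}$. The same bound holds for sums over $i$ with $j$ fixed.

**Lipschitz bound.** Take two points of the event, with logits $S$ and $S'$, and put $\pi_{ij}=e^{2|S_{ij}|}+e^{2|S'_{ij}|}$ on unmasked pairs. Along the segment from $S$ to $S'$, the weights $a$ of row $i$ satisfy $a_j^2\le C\pi_{ij}/N^2$. By (14) with $T=\mathbf 1$, we have $|a|^2\le C/N$. The derivative $a\circ x-a\langle a,x\rangle$ thus has norm at most $(1+\sqrt N|a|)\,|a\circ x|\le C|a\circ x|$.

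Writing $\delta S=\beta(\delta Q\,K^\top+Q'\,\delta K^\top)$ and using (14) for rows and for columns, we get
$$\|\delta A\|_F^2\le\frac C{N^2}\sum_{i,j}\pi_{ij}(\delta S_{ij})^2\le\frac{C\beta^2}N\big(\|\delta Q\|_F^2+\|\delta K\|_F^2\big).$$
The same computation along the segment from $0$ to $S$ gives $\|A-A^0\|_F^2\le C\beta^2\|Q\|_F^2/N\le C\beta^2N$.

Hence $\Gamma=\gamma(A-A^0)$ is $C/\sqrt N$-Lipschitz, with $\|\Gamma\|_F\le C\sqrt N$. Lemma A.2(b) gives $\|\Gamma\|\le C$. The output $A^0V+\Gamma\Pi V$ therefore changes by at most $C\|\delta(Q,K,V)\|_F$. Summing squares over heads completes the induction. ∎
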